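# Range Trimming without a Union Bound: Finite-Sample Error Bounds for Sampled Tables and Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

The RangeTrim theorem of Macke et al. takes an already valid confidence bound for the average of one column and removes its dependence on the upper range bound by discarding the largest sampled value. We prove that discarding one output does much more: it makes the central limit bound valid at every sample size, with the exact normal quantile. Any further data-dependent reduction of the positive values costs no additional error probability.

The theorem assumes that rows are sampled independently at known rates and that no row contributes to both a positive and a negative summand. Negative summands incur one explicit additive term. For nonnegative SUM and COUNT over any join, the lower bound needs no bound on values or fan-outs. For AVG over one table, we obtain a closed-form, constant-memory bounder, with a variant for fixed-size samples without replacement.

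A second theorem allows arbitrary signs and holds simultaneously over all trimmings and all rounds of a fixed sampling schedule. It uses a mixture boundary in place of the normal quantile, and it needs a prior bound only on the negative contributions.

## 1. Introduction

An approximate query processor estimates SUM, COUNT or AVG from a sample and reports a confidence interval (CI). The usual CI extends $z$ estimated standard errors from the estimate, where $z$ is a normal quantile. This *normal bounder* is cheap and applies to joins, but its guarantee is asymptotic. A bounder whose guarantee holds at every sample size is called *sample-size-independent* (SSI).

**Range trimming.** Macke et al. [1] noticed that common SSI lower bounds for data in $[a,b]$ deteriorate as $b$ grows, even if no large value is sampled. They named this *phantom outlier sensitivity* (PHOS). Their main theorem shows that an SSI bounder stays valid when the sample maximum is removed and used in place of $b$.

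**Progress since.** For a single column, SSI intervals of asymptotically normal width are now known, both for independent samples [4, 5, 6] and without replacement [7]. These results do not cover joins of sampled tables, whose outputs are dependent because they share rows. The finite-sample intervals that we know for joins and U-statistics [10, 14, 15, 16] assume bounded summands and have Hoeffding- or Bernstein-type constants.

**Challenges and contributions.**

*1. The inner bounder must already be valid.* RangeTrim inherits the slack of the inequality that it wraps.

*Our contribution.* We show that the normal bounder can be wrapped instead (Theorem 1). We assume independent row sampling, no row shared by summands of opposite signs, and a bound on the negative contributions. The multiplier $z$ cannot be lowered.

*2. Only one value is trimmed, from one table.* A few observed outliers can still ruin the bound.

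*Our contribution.* Under the same assumptions, Theorem 1 holds simultaneously for every way of shrinking the positive summands, over any join. For nonnegative summands and $\delta\le1/2$, with probability at least $1-\delta$, every such trimming satisfies
$$\text{true total}\ \ge\ \text{estimate}-z\cdot\text{standard error}-M .$$
Here $z$ is the upper $\delta$-quantile of $N(0,1)$, and $M$ is the most that the estimate can lose when the rows of one sampled output are deleted. Everything on the right is computed from the sample.

*3. Scans stop adaptively, and signs may mix.* AVG over a many-to-many join produces summands of both signs on the same row.

*Our contribution.* Theorem 2 drops the condition on signs and permits stopping at any round of a fixed schedule. Trimming remains unrestricted. The price is a wider boundary, with a cubic correction when negative summands are present.

**Scope.** Unlike [1], we analyze specific bounders, not an arbitrary inner one. On one bounded column, our first-order width equals that of [7]. The advance is a guarantee for dependent join outputs that is uniform over trimmings and needs no bound on the positive side.

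**Outline.** Section 2 gives the model. Section 3 proves the main theorem. Section 4 treats scans, joins and optional stopping. Section 5 discusses related work and the origins of our tools.

## 2. Error Bounds for Sampled Queries

### 2.1 Assumptions

There are finitely many *rows*, possibly from several tables. Row $i$ enters the sample $S$ independently with a known probability $p_i\in(0,1)$. For a set of rows $A$, write $p_A=\prod_{i\in A}p_i$. A row may also stand for a block or a hashed join key.

A query has finitely many *outputs*. Output $e$ has a weight $w_e$ and a nonempty *lineage*, the set of rows needed to produce it. We also denote the lineage by $e$, although different outputs may have the same lineage. The output is observed when $e\subseteq S$. Outputs of weight zero are ignored, and the others are called positive or negative according to their weight. The target is
$$T=\sum_e w_e .$$

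Write $e\sim f$ when the lineages intersect, so that $e\sim e$. Write $x^-=\max(-x,0)$.

**Definition 1 (Separation and negative load).** A query is *separated* if no positive output shares a row with a negative output. Its *negative load* is
$$\beta=\max_e\sum_{f\sim e}\frac{w_f^-}{p_f}.$$

A query is separated if all its weights have one sign, or if its lineages are pairwise disjoint. A bound on $\beta$ plays the role of the lower range bound $a$.

### 2.2 Statistics and Trimming

For a set of rows $R$, define the vector $y(R)$ by $y_e(R)=(w_e/p_e)\mathbf 1\{e\subseteq R\}$. For any vector $\theta$ indexed by outputs, put
$$F(\theta)=\sum_e\theta_e,\qquad V(\theta)=\sum_{e,f}k_{ef}\theta_e\theta_f,\qquad k_{ef}=1-p_{e\cap f}.$$
Then $F(y(S))$ is the Horvitz–Thompson estimate of $T$, and $V(y(S))$ is the usual unbiased estimate of its variance. Note that $k_{ef}=0$ unless $e\sim f$.

**Definition 2 (Trimming).** A vector $\theta$ is a *trimming* of $y$, written $\theta\preceq y$, if $0\le\theta_e\le y_e$ whenever $y_e\ge0$, and $\theta_e=y_e$ whenever $y_e<0$.

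Clipping large values is a trimming. So is dropping the positive outputs of a row with high fan-out. For a separated query and $\theta\preceq y(R)$, every term of $V(\theta)$ is nonnegative. Therefore
$$F(\theta)\le F(y(R)),\qquad 0\le V(\theta)\le V(y(R)).\tag{1}$$

### 2.3 Problem Statement

**Problem 1.** Find an SSI lower bound for $T$ that uses the normal quantile, needs no prior bound on the positive outputs, and permits any trimming chosen after seeing the sample.

Section 3 solves this problem for separated queries.

## 3. Trimming the Normal Bounder

### 3.1 The Bounder

Throughout this section the query is separated and $0<\delta\le1/2$. Let $z\ge0$ be the upper $\delta$-quantile of $N(0,1)$, and let
$$\kappa=1+z+z^2/2 .$$
Fix a nonrandom $B\ge2\beta$. If the lineages are pairwise disjoint, $B\ge\beta$ suffices. Define
$$\Lambda(R)=\max_{\theta\preceq y(R)}\Big[F(\theta)-z\sqrt{V(\theta)}\Big],\qquad L(S)=\min_R\Lambda(R)-\kappa B .$$
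The minimum runs over $R=S$ and all sets $R=S\setminus e$, where $e$ is an observed positive output. Thus we delete the rows of one output in the most damaging way, and apply the best trimmed normal bound to what remains. For one table sampled at a common rate, the most damaging deletion is that of the largest value, as in RangeTrim.

### 3.2 Thinning an Output

The proof in [1] conditions on the sample maximum. We use a coupling that remains available when outputs share rows.

To *thin* $e$, remove each row $i\in e$ independently with probability $1-p_i$. Let $S^e$ be what remains of $S$. For a vector $\theta$, obtain $\theta^e$ by zeroing each coordinate whose lineage contains a removed row. In particular, $y(S)^e=y(S^e)$. Write $\mathbb E'$ for expectation over the thinning alone. For a real function $g$ on sets of rows, define
$$\mathcal Ag(S)=\sum_{e\subseteq S}y_e(S)\,\mathbb E'g(S^e)-Tg(S).$$

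**Lemma 1.** For every $g$ and $\theta$,
$$\mathbb E\,\mathcal Ag(S)=0,\qquad \sum_e\theta_e\,\mathbb E'\big[F(\theta)-F(\theta^e)\big]=V(\theta).$$

*Proof.* Conditionally on $e\subseteq S$, the set $S^e$ has the unconditional law of $S$. Hence the term of $e$ in $\mathcal Ag(S)$ has expectation $w_e\mathbb Eg(S)$, which gives the first identity. The second holds because thinning $e$ zeroes coordinate $f$ with probability $k_{ef}$. ∎

It now suffices to find $G$ with $\mathcal AG\ge\mathbf 1\{L>T\}-\delta$ pointwise. We take the minimum of two integrals, the form of certificate that Zhu and Duchi [6] use for a single column.

### 3.3 Proof of Correctness

Assume $B>0$ in Lemmas 2–4. For $\lambda<1/B$, including negative $\lambda$, set
$$\psi(\lambda)=\frac{-\log(1-\lambda B)-\lambda B}{B^2},\qquad X_\lambda(\theta)=\exp\{\lambda(F(\theta)-T)-\psi(\lambda)V(\theta)\}.$$
We have $\psi\ge0$ and $\psi'(\lambda)=\lambda/(1-\lambda B)\ge\lambda$.

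**Lemma 2.** Let $\theta\preceq y(S)$ and $\lambda<1/B$. Then
$$\sum_e\theta_e\,\mathbb E'X_\lambda(\theta^e)-TX_\lambda(\theta)\ \ge\ \partial_\lambda X_\lambda(\theta).\tag{2}$$
Moreover, thinning an observed negative output cannot decrease $X_\lambda(\theta)$ if $\lambda\ge0$, and cannot increase it if $\lambda\le0$.

*Proof.* Fix an observed $e$ and an outcome of its thinning. Put $\Delta=F(\theta)-F(\theta^e)$ and $D=V(\theta)-V(\theta^e)$. Separation gives $D\ge0$. The ratio $X_\lambda(\theta^e)/X_\lambda(\theta)$ equals
$$r=\exp\{-\lambda\Delta+\psi(\lambda)D\}.$$

If $e$ is positive, only positive outputs are affected. So $\Delta\ge0$, and
$$r\ge1-\lambda\Delta\ge1-\psi'(\lambda)\Delta .$$

If $e$ is negative, only negative outputs are affected, and $-B\le\Delta\le0$. Each pair contributing to $D$ contains a zeroed coordinate, so
$$D\le2\sum_{f\text{ zeroed}}|\theta_f|\sum_{f'\sim f}|\theta_{f'}|\le2\beta|\Delta| .$$
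With disjoint lineages we have instead $D\le\Delta^2\le\beta|\Delta|$. In either case $D\le B|\Delta|$, and therefore
$$r\le(1-\lambda B)^{-|\Delta|/B}\le1+\psi'(\lambda)|\Delta|=1-\psi'(\lambda)\Delta .$$
The second inequality is convexity of $s\mapsto(1-\lambda B)^{-s}$ on $[0,1]$. The first shows that $r\le1$ for $\lambda\le0$. For $\lambda\ge0$, the definition of $r$ gives $r\ge1$.

For both signs we have shown $\theta_er\ge\theta_e(1-\psi'(\lambda)\Delta)$. Average over the thinning and sum over $e$. By Lemma 1, the left side of (2) is at least
$$X_\lambda(\theta)\,[F(\theta)-T-\psi'(\lambda)V(\theta)]=\partial_\lambda X_\lambda(\theta).\qquad∎$$

We optimize over trimmings for positive $\lambda$ only. Define
$$H_\lambda(S)=\max_{\theta\preceq y(S)}X_\lambda(\theta),\qquad u(S)=\int_0^{1/B}H_\lambda(S)\,d\lambda,\qquad v(S)=\int_{-\infty}^0X_\lambda(y(S))\,d\lambda .$$
Here $0<u<\infty$, because $H_\lambda$ is positive and bounded on $[0,1/B)$. Also $0<v\le\infty$.

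**Lemma 3.**

(a) Removing rows that belong to a positive output cannot increase $u$ or decrease $v$.

(b) Thinning an observed negative output cannot decrease $u$ or increase $v$.

(c) $\mathcal Au(S)\ge-1$ for every $S$.

(d) $\mathcal Av(S)\ge1$ whenever $v$ is finite at $S$ and at every $S^e$ with $e\subseteq S$.

*Proof.* (a) If the removal takes $R$ to $R'$, separation gives $y(R')\preceq y(R)$. The claim for $u$ follows because $\preceq$ is transitive. The claim for $v$ follows from (1).

(b) If $\theta\preceq y(S)$, then $\theta^e\preceq y(S^e)$. Apply the last assertion of Lemma 2.

(c) Fix $\lambda\in(0,1/B)$, and let $\theta$ attain $H_\lambda(S)$. For positive $e\subseteq S$,
$$y_e(S)H_\lambda(S^e)\ge\theta_eX_\lambda(\theta^e).$$
For negative $e\subseteq S$ this holds with equality. Indeed, by separation $X_\lambda$ factors into a function of the positive outputs and a function of the negative outputs. Thinning $e$ affects only the second factor, so $\theta^e$ attains $H_\lambda(S^e)$.

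Now (2) gives $\mathcal AH_\lambda(S)\ge\partial_\lambda X_\lambda(\theta)$. The function $\lambda\mapsto H_\lambda(S)$ is locally Lipschitz, being the maximum of a smooth family over a compact set. Wherever it is differentiable, its derivative equals $\partial_\lambda X_\lambda(\theta)$, since $X_\lambda(\theta)$ touches it from below. For $c<1/B$ we obtain
$$\int_0^c\mathcal AH_\lambda(S)\,d\lambda\ge H_c(S)-1\ge-1 .$$
Let $c\uparrow1/B$.

(d) Integrate (2) with $\theta=y(S)$ over $[-c,0]$. The right side becomes $1-X_{-c}(y(S))$. Since $v(S)<\infty$, the last term tends to zero along some sequence $c\to\infty$. ∎

**Lemma 4.** If $\Lambda(R)-\kappa B\ge T$, then $(1-\delta)v(R)\le\delta u(R)$.

*Proof.* Let $\theta$ attain $\Lambda(R)$, and abbreviate $W=F(\theta)-T$ and $V=V(\theta)$. By the definition of $u$ and by (1),
$$u(R)\ge\int_0^{1/B}X_\lambda(\theta)\,d\lambda,\qquad v(R)\le\int_{-\infty}^0X_\lambda(\theta)\,d\lambda .$$
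It suffices to show that $\int_{-\infty}^{1/B}X_\lambda(\theta)\,d\lambda$ is finite and that negative $\lambda$ contribute at most a fraction $\delta$ of it.

Put $s=1+V/B^2$ and $q=W/B+V/B^2$. Since $W\ge z\sqrt V+\kappa B$ and $\sqrt{s-1}+1\ge\sqrt s$,
$$q\ge s+z\sqrt s+z^2/2 .$$
The substitution $g=q(1-\lambda B)$ turns the integrand into a constant multiple of $g^{s-1}e^{-g}$. So the integral is finite, and the fraction is $\mathbb P(\Gamma>q)$ for $\Gamma\sim\mathrm{Gamma}(s,1)$.

Write $\Gamma=s(1+\xi)$ and
$$r=\operatorname{sign}(\xi)\sqrt{2s(\xi-\log(1+\xi))}.$$
The map $\xi\mapsto r$ is an increasing bijection from $(-1,\infty)$ to $\mathbb R$. A change of variables shows that $r$ has density proportional to $e^{-r^2/2}\,r/\xi$. The positive factor $r/\xi$ is decreasing, because
$$(r/\xi)^2=2s\int_0^1\frac{t\,dt}{1+t\xi}.$$
Thus $r$ is stochastically smaller than $N(0,1)$.

Finally, let $\eta=z/\sqrt s$. At $\xi=\eta+\eta^2/2$ we have $\log(1+\xi)\le\eta$, and hence $r\ge z$. It follows that $\mathbb P(\Gamma>q)\le\mathbb P(r\ge z)\le\delta$. ∎

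**Theorem 1.** For a separated query under independent row sampling, with $\delta$ and $B$ as in Section 3.1,
$$\mathbb P(L(S)>T)\le\delta .$$
In particular, with probability at least $1-\delta$, every $\theta\preceq y(S)$ satisfies
$$T\ge F(\theta)-z\sqrt{V(\theta)}-M(\theta)-\kappa B.\tag{3}$$
Here $M(\theta)$ is the maximum of $\sum_{f\sim e}\theta_f$ over observed positive outputs $e$, or zero if there are none.

*Proof.* First let $B>0$, and define the finite function
$$G=\min\{\delta u,\ (1-\delta)v\}.$$

*Step 1: $\mathcal AG(S)\ge-\delta$ for every $S$.* Choose $c\in(0,\delta]$ with $G(S)=cu(S)$.

For positive $e\subseteq S$, we have $cu(S^e)\le\delta u(S^e)$. Lemma 3(a) also gives
$$cu(S^e)\le cu(S)\le(1-\delta)v(S)\le(1-\delta)v(S^e).$$
Hence $G(S^e)\ge cu(S^e)$.

For negative $e\subseteq S$, we claim that $G(S^e)\le cu(S^e)$. This is immediate if $c=\delta$. Otherwise $G(S)=(1-\delta)v(S)$, and Lemma 3(b) gives
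$$G(S^e)\le(1-\delta)v(S^e)\le(1-\delta)v(S)=cu(S)\le cu(S^e).$$

Multiply these comparisons by $y_e(S)$, average and sum. This gives $\mathcal AG(S)\ge c\,\mathcal Au(S)$, which is at least $-\delta$ by Lemma 3(c).

*Step 2: $\mathcal AG(S)\ge1-\delta$ if $L(S)>T$.* By Lemma 4, the inequality $(1-\delta)v\le\delta u$ holds at $S$ and at $S\setminus e$ for each positive $e\subseteq S$. Since $S^e\supseteq S\setminus e$, Lemma 3(a) extends it to $S^e$. At all these sets, $G=(1-\delta)v<\infty$.

For negative $e\subseteq S$, we have $G(S^e)\le(1-\delta)v(S^e)$, and this is finite by Lemma 3(b). Hence Lemma 3(d) gives $\mathcal AG(S)\ge(1-\delta)\mathcal Av(S)\ge1-\delta$.

The two steps and Lemma 1 yield
$$0=\mathbb E\,\mathcal AG(S)\ge\mathbb P(L(S)>T)-\delta .$$
If $B=0$, every positive value of $B$ is also allowed, and we let it decrease to zero.

For (3), zero the coordinates $f\sim e$ of $\theta$, where $e$ is an observed positive output. The result is a trimming of $y(S\setminus e)$. This lowers $F$ by at most $M(\theta)$ and does not raise $V$. So $L(S)$ is at least the right side of (3). ∎

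### 3.4 Tightness

Three single-table examples, each with $n$ rows, show what cannot be improved in Theorem 1.

**The multiplier $z$ cannot be lowered.** Take unit weights and a fixed rate $p$. Then $M\le1/p$, and the central limit theorem shows that the untrimmed bound (3) fails with probability tending to $\delta$. Any smaller multiplier gives a larger limit.

**The deletion cannot be omitted.** Take unit weights, $p=1-2.8/n$ and $\delta=0.05$. All rows are sampled with probability tending to $e^{-2.8}>0.06$. On that event, $(F-T)/\sqrt V=\sqrt{2.8}>z$.

**The coefficient $\kappa$ is asymptotically optimal as $\delta\to0$.** Take weights $-1$ and $B=1/p$. The empty sample has probability $(1-p)^n$ and gives $L=-\kappa/p$. Any valid replacement for $\kappa$ must therefore be at least $np$ whenever $(1-p)^n>\delta$. Letting $p\to0$, it must be at least $\log(1/\delta)$. Our choice satisfies $\kappa/\log(1/\delta)\to1$.

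## 4. System Considerations

### 4.1 Scan-Based Bounds for AVG

Following [1], a *scramble* is a randomly permuted table. If it has $N$ rows, a prefix of independent $\mathrm{Bin}(N,p)$ length is an independent sample at rate $p$.

Suppose that the rows passing a filter have values $x_i\ge a$ with average $\mu$. Drop one largest sampled value. Let $n$, $\bar x$ and $s^2$ be the count, mean and variance (with divisor $n$) of the remaining sampled values. Define
$$g_\ell=\bar x-A-\sqrt{A^2+\frac{z^2(1-p)s^2}{n}},\qquad A=\frac{\kappa(\bar x-a)}{n}.\tag{4}$$
If fewer than two values are sampled, put $g_\ell=a$.

**Corollary 1.** Under independent sampling at rate $p$, and for $\delta\le1/2$, we have $\mathbb P(g_\ell>\mu)\le\delta$.

*Proof.* Apply Theorem 1 with $w_i=x_i-\mu$, $T=0$ and $B=(\mu-a)/p$. Suppose $g_\ell>\mu$, and put $d=\bar x-\mu$. Then $d>A\ge0$ and $d^2-2Ad>z^2(1-p)s^2/n$.

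Let $A'=\kappa(\mu-a)/n=A-\kappa d/n$, so that $d>A'$. Since $2\kappa\ge z^2$,
$$(d-A')^2\ge d^2-2Ad+\frac{2\kappa d^2}{n}>\frac{z^2(1-p)(s^2+d^2)}{n}.$$
The vector $y^\circ$ of the sample without its maximum has $F(y^\circ)=nd/p$ and $V(y^\circ)=(1-p)n(s^2+d^2)/p^2$. Taking square roots and multiplying by $n/p$ therefore gives
$$F(y^\circ)-z\sqrt{V(y^\circ)}-\kappa B>0 .$$
If another positive row is deleted instead, trimming the maximum to that row's value gives a rearrangement of $y^\circ$. Also $y^\circ\preceq y(S)$. Hence $L(S)>0=T$. ∎

Applying (4) to $-x_i\ge-b$ gives an upper bound. Using $\delta/2$ on each side gives a CI without PHOS. It takes constant memory and does not need the number of rows passing the filter.

For comparison, the trimmed Bernstein bounder of [1], built on [2], subtracts
$$s\sqrt{\frac{2\rho\log(5/\delta)}{n}}+\Big(\frac73+\frac3{\sqrt2}\Big)\frac{(x_{\max}-a)\log(5/\delta)}{n},$$
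where $\rho$ is its finite-population factor and $x_{\max}$ is the sample maximum. Formula (4) subtracts at most $zs\sqrt{(1-p)/n}+2\kappa(\bar x-a)/n$. Both coefficients are smaller, since $z^2\le2\log(1/\delta)$ and $2\kappa\le3+2z^2\le4\log(5/\delta)$. The observed maximum is also replaced by the mean.

**Fixed sample sizes.** The setting of [1] is a scan of exactly $m$ out of $N$ values. Choose an integer $h$ with $1\le h\le m/2$, and put
$$p=(m-h)/N,\qquad q=\mathbb P\big(m-2h\le\mathrm{Bin}(N,p)\le m\big).$$
Let $g^{(j)}$ be (4) computed from the first $j$ rows, with this $p$ and with $q\delta$ in place of $\delta$.

**Corollary 2.** For $2\le m\le N$ and $\delta\le1/2$, the bound $g^*=\min_{m-2h\le j\le m}g^{(j)}$ satisfies $\mathbb P(g^*>\mu)\le\delta$.

Suppose further that $[a,b]$ and $\delta$ are fixed, and that the population variance $\sigma^2$ and $1-m/N$ stay bounded away from zero. With $h=\lceil m^{2/3}\rceil$ and $m\to\infty$,
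$$g^*=\bar x_m-(z+o_P(1))\,\sigma\sqrt{(1-m/N)/m},$$
where $\bar x_j$ is the mean of the first $j$ values.

*Proof.* Draw $K\sim\mathrm{Bin}(N,p)$ independently of the scramble. By Corollary 1,
$$q\,\mathbb P(g^*>\mu)\le\mathbb P(g^{(K)}>\mu)\le q\delta .$$

For the expansion, Chebyshev's inequality gives $q\to1$. The running means form a reverse martingale, so Doob's inequality gives $\mathbb E\max_j(\bar x_j-\bar x_m)^2=O(h/m^2)=o(1/m)$ over the window. Uniformly in that window, $s^2=\sigma^2+o_P(1)$, while $A$ and the effect of dropping the maximum are $O(1/m)$. Substitute these into (4). ∎

### 4.2 SUM and COUNT over Joins

For nonnegative weights, (3) holds with $B=0$ for any join, including self-joins and cyclic joins. Applying Theorem 1 to $-w$ gives the $(1-\delta)$ upper bound
$$T\le F(y(S))+z\sqrt{V(y(S))}+2\kappa\beta',$$
where $\beta'$ is any prior bound on $\max_e\sum_{f\sim e}w_f/p_f$.

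Since (3) holds for all trimmings at once, a system may try any number of heuristics and keep the best result. The gain can be large even on one table. Take $z=8$, a tiny rate $p$, and a sample of $10^4$ ones and three values equal to $1000$. Dropping only the maximum gives a bound of about $660/p$. Zeroing all three large values in (3) gives at least $9199/p$.

### 4.3 Optional Stopping and Mixed Signs

We now drop separation. Give each row an independent key, uniform on $[0,1]$. In round $t=1,2,\dots$, the sample $S_t$ contains the rows $i$ whose key is at most $p_i(t)$. The rates $p_i(t)\in(0,1)$ are fixed in advance and nondecreasing in $t$.

For given rates, define
$$m_e(x)=\sum_{f\sim e}|x_f|,\qquad C(x)=\sum_e|x_e|\,m_e(x)^2,$$
$$Z(x)=\sum_J\frac1{p_{\cup J}}\prod_{e\in J}\big(\exp(p_ex_e)-1\big).$$
Here $J$ runs over sets of outputs, and $\cup J$ is the union of their lineages. The function $Z$ is needed only in the analysis.

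**Lemma 5.** Suppose that $\sum_{f\sim e}x_f^-\le1/3$ for every $e$. Then $Z(x)>0$, and every $\theta\preceq x$ satisfies
$$\log Z(x)\ge F(\theta)-V(\theta)/2-2C(\theta).$$
If $x\ge0$, the term $2C(\theta)$ can be omitted.

*Proof.* When $e$ is thinned, the term of $J$ survives with probability $p_{e\cap(\cup J)}$. Its coefficient in $\mathbb E'Z(y^e)$ is thus $p_e/p_{e\cup(\cup J)}$. Pairing each $J\not\ni e$ with $J\cup\{e\}$ shows that, for every vector $y$,
$$\partial_eZ(y)=\mathbb E'Z(y^e).\tag{5}$$
Write $\rho_e=\partial_e\log Z$ wherever $Z>0$.

*Positivity.* Let $Q_s$ be the box with opposite corners $0$ and $sx$. It is convex and closed under thinning. Call $s\in[0,1]$ good if, throughout $Q_s$, we have $Z>0$ and $\rho_e\le2$ for all $e$. Zero is good, since $Z(0)=\rho_e(0)=1$.

If $s$ is good, (5) gives $\rho_e>0$ on $Q_s$, and so $Z\ge\exp(-2\|x\|_1)$ there. For $y\in Q_s$, put
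$$\xi=\log Z(y^e)-\log Z(y)=-\sum_{f\text{ zeroed}}y_f\bar\rho_f,\tag{6}$$
where $\bar\rho_f$ is the average of $\rho_f$ along the segment from $y$ to $y^e$. The hypothesis gives $\xi\le2/3$. By (5),
$$\rho_e(y)=\mathbb E'\exp(\xi)\le\exp(2/3)<2 .$$
These stronger bounds and continuity make the set of good $s$ both open and closed in $[0,1]$. Hence $s=1$ is good.

In particular, $Z$ increases in each coordinate on $Q_1$, so $Z(x)\ge Z(\theta)$.

*Expansion.* Let $y\in Q_1$. By (6), $|\xi|\le2m_e(y)$. For $\xi\le2/3$,
$$|\exp(\xi)-1|\le\tfrac32|\xi|,\qquad|\exp(\xi)-1-\xi|\le\tfrac34\xi^2 .$$
The first inequality gives $|\rho_e(y)-1|\le3m_e(y)$. Since $m_f$ does not increase along the segment from $y$ to $y^e$, we also have $|\bar\rho_f-1|\le3m_f(y)$. The second inequality and (6) then give
$$\Big|\rho_e(y)-1+\sum_fk_{ef}y_f\Big|\le3\sum_{f\sim e}|y_f|m_f(y)+3m_e(y)^2 .$$
When multiplied by $|y_e|$ and summed over $e$, each term on the right contributes $3C(y)$. Therefore
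$$\sum_ey_e\rho_e(y)\ge F(y)-V(y)-6C(y).$$
Taking $y=s\theta$ for $0<s\le1$ gives
$$\frac d{ds}\log Z(s\theta)\ge F(\theta)-sV(\theta)-6s^2C(\theta).$$
Integration over $s$ proves the claim.

If $x\ge0$, then $\xi\le0$, so all $\rho_f\le1$. Now (6) gives $\rho_e(y)\ge1+\mathbb E'\xi\ge1-\sum_fk_{ef}y_f$. The same integration applies with no cubic term. ∎

**Theorem 2.** Consider any query under the schedule above, and let $\beta_t$ be its negative load in round $t$. Fix $\delta\in(0,1)$ and a probability measure $\nu$ on $(0,\infty)$. With probability at least $1-\delta$, for all $t$ and all $\theta\preceq y(S_t)$,
$$\int_{\{\lambda\beta_t\le1/3\}}\exp\Big\{\lambda(F(\theta)-T)-\frac{\lambda^2}2V(\theta)-2\lambda^3C(\theta)\Big\}\,\nu(d\lambda)<\frac1\delta.\tag{7}$$
Here $y$ and $V$ use the rates of round $t$. For nonnegative weights, $\beta_t=0$ and the cubic term can be omitted.

*Proof.* Let $Z_t$ denote $Z$ at the rates of round $t$. Then
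$$Z_t(\lambda y(S_t))=\sum_J\frac{\mathbf 1\{\cup J\subseteq S_t\}}{p_{\cup J}(t)}\prod_{e\in J}\big(\exp(\lambda w_e)-1\big).$$
Given $S_{t+1},S_{t+2},\dots$, the rows of $S_{t+1}$ belong to $S_t$ independently with probabilities $p_i(t)/p_i(t+1)$. Each fraction above is therefore a reverse martingale with mean one. So the sum is a reverse martingale with mean $\exp(\lambda T)$.

Define
$$Y_t=\int_{\{\lambda\beta_t\le1/3\}}\exp(-\lambda T)\,Z_t(\lambda y(S_t))\,\nu(d\lambda).$$
The integrand is positive by Lemma 5, and the domain grows with $t$. Hence $Y_t$ is a nonnegative reverse supermartingale with mean at most one.

Apply the maximal inequality for nonnegative supermartingales to $Y_n,Y_{n-1},\dots,Y_1$, and let $n\to\infty$. This gives $\mathbb P(\exists t:Y_t\ge1/\delta)\le\delta$. By Lemma 5, the left side of (7) is at most $Y_t$ for every trimming. ∎

**Nonnegative weights.** Fix $\tau>0$, and let $\nu$ have density proportional to $\exp(-\tau\lambda^2/2)$. Write $V=V(\theta)$ and $W=F(\theta)-T$. If $W\ge0$, completing the square shows that the integral without the cubic term is at least $\sqrt{\tau/(V+\tau)}\exp\{W^2/(2(V+\tau))\}$. Thus, with probability at least $1-\delta$, all rounds and trimmings satisfy
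$$T\ge F(\theta)-\sqrt{(V(\theta)+\tau)\log\frac{V(\theta)+\tau}{\tau\delta^2}} .$$
This is Robbins's normal mixture boundary [25], with no range term and no deletion.

**Mixed signs.** Let $\nu$ put mass $\nu_j$ on $\lambda_j$, and put $\ell_j=\log(1/(\nu_j\delta))$. On the event of Theorem 2, whenever $\lambda_j\beta_t\le1/3$,
$$T\ge F(\theta)-\frac{\ell_j}{\lambda_j}-\frac{\lambda_j}2V(\theta)-2\lambda_j^2C(\theta).\tag{8}$$
If an allowed grid point equals $\sqrt{2\ell_j/V(\theta)}$, the amount subtracted is $\sqrt{2\ell_jV(\theta)}+4\ell_jC(\theta)/V(\theta)$.

**AVG over any join.** Suppose that the outputs have values $x_e\ge a$, and that fan-out statistics supply $d_t\ge\max_e\sum_{f\sim e}1/p_f(t)$. For a candidate average $\mu\ge a$, use the weights $x_e-\mu$, for which $\beta_t\le(\mu-a)d_t$. Reject $\mu$ if (8) fails with $T=0$ for some round, some trimming and some $j$ with $\lambda_j(\mu-a)d_t\le1/3$.

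The true average is ever rejected with probability at most $\delta$. The infimum of the surviving candidates is therefore a lower bound valid in all rounds, and it does not involve $b$.

## 5. Related Work

**Bounds for one column.** Betting methods give variance-adaptive intervals with and without replacement [3]. Vlassis and Thomas [4] proved the validity of Gaffke's test for independent observations, and Ming et al. [5] established its efficiency. Without replacement, Martinez-Taboada and Ramdas [7] attain the normal width, Rodríguez [8] gives a corrected Gaffke interval, and Shekhar and Ramdas [9] use empirical rate functions.

The closest work in method is that of Zhu and Duchi [6]. Their generalized binomial p-value deletes the largest observation and compares integrals over negative and positive tilts. Its certificate is the minimum of the two weighted integrals, and our function $G$ has that form. Their p-value is monotone, so it already tolerates lowering the values of one column. Their proof rests on a product formula over the observations, which overlapping outputs lack. Lemmas 2 and 3 replace that formula with inequalities for the variance estimate under thinning.

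**Bounds for joins.** Variance formulas and normal intervals for sampled joins appear in [11, 12, 13]. Finite-sample bounds for bounded summands include Haas's inequalities [10] and results for U-statistics [14, 15, 16].

For nonnegative weights, Janson's inequality [17] controls the lower tail of the estimate through population quantities. The upper tail can be far heavier than Gaussian [18]. Talagrand's convex distance inequality [19] yields data-dependent bounds around the median, with larger constants. Theorem 1 gives the exact normal tail after self-normalization and one deletion.

**Tools.** Lemma 1 is the size-bias coupling of Stein's method [20], run in reverse. The function $\psi$ comes from empirical Bernstein inequalities [21, 22]. The gamma comparison inside Lemma 4 is known [23]. The positivity argument in Lemma 5 resembles inductive proofs of the local lemma [24], and its use of a logarithmic derivative follows [17]. Mixture boundaries are due to Robbins [25], and confidence sequences from reverse martingales appear in [26].

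## 6. Conclusion and Future Work

For separated queries under independent sampling, one deletion and an explicit allowance for negative outputs make the normal bounder valid, uniformly over all trimmings. For arbitrary signs, a mixture boundary gives a guarantee that is also uniform over time.

We have not proved the exact normal quantile when positive and negative outputs share rows, as in AVG over a many-to-many join. That case remains open. We have also not evaluated the bounders in a query engine.
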